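# Depth and Diversity in Compositional Decision Making: A Minimax Theorem for Chains of Curators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Teams of imperfect agents often reach a decision by passing along a shrinking list of options. The theory of curators and deciders shows that two agents of equal strength can benefit from making different mistakes. It leaves open what a longer team can achieve, and whether weaker members can be worth more than copies of the strongest. We answer these questions for Plackett–Luce agents. For every pool of agents and every depth $L$, we give a formula for the accuracy of the best chain, up to a factor that depends on $L$ alone. For a fixed number of agents with bounded logits, the factor is polynomial in $L$. The logarithm of the optimal accuracy is then the value of an explicit zero-sum game, and the benefit to diversity is the gap between its min-max and max-min values, both up to $O(\log L)$. Under a margin condition, we also show that a deep chain inherits only the mistakes common to all its members. When there are none, we determine the depth needed for constant accuracy on every instance, up to a constant factor. In particular, two agents that are each worse than guessing can reach constant accuracy at a depth where copies of an agent that ranks the correct answer first almost always fail.

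## 1 Introduction

Hiring pipelines, retrieval systems and teams of language models often share a structure: each participant receives a list, discards part of it, and hands on the rest. Shahkar et al. [2026] analyze the case of two participants, a *curator* who shortlists and a *decider* who picks. For agents of equal strength, they prove that disagreement about wrong answers helps. They close by asking what happens with more than two agents, since every added stage can remove wrong answers but can also lose the right one.

A designer who may call on several agents, each as often as she likes, faces three questions:

1. **Accuracy.** How well can a chain of $L$ stages do?
2. **Diversity.** How much better is the best mixed chain than the best chain built from a single agent?
3. **Depth.** Which errors can composition repair, and how many stages does the repair take?

The two-agent theory rests on a swap lemma: if two aligned agents are made to disagree about a pair of wrong answers, accuracy rises. This fails for three agents.

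**Example 1.** *Take four outcomes $x,y,z,z'$, where $x$ is correct. Three identical agents have Plackett–Luce weights $(10,5,1,\epsilon)$ and keep $3$, $2$ and $1$ outcomes in turn. Let $\epsilon\to0$.*

- *The first agent passes on $\{x,y,z\}$. The second drops $z$ with probability $\frac{425}{528}$ and $y$ with probability $\frac7{48}$. The accuracy is $\frac{425}{528}\cdot\frac23+\frac7{48}\cdot\frac{10}{11}=\frac{265}{396}$.*
- *Now swap $z$ and $z'$ for the first agent only. It passes on $\{x,y,z'\}$, the second agent drops $z'$, and the accuracy falls to $\frac23=\frac{264}{396}$.*

*The stronger distractor $z$ was useful because it sometimes displaced the main rival $y$.*

Outcomes in a long chain therefore interact through their competition for places. We show that the total effect of this competition can be bounded independently of the number of outcomes.

**Our contributions:** Section 2 reviews earlier work and Section 3 sets up the model. In Section 4.1 we prove that the best chain is equivalent, up to a factor depending only on its depth, to the best collection of independent pass/fail tests (Theorem 1). The agents may have arbitrary values and temperatures. In Section 4.2 we turn this into a minimax formula for the benefit to diversity (Theorem 2). In Section 4.3 we find the accuracy attainable at unlimited depth, and the depth needed to reach constant accuracy (Theorem 3). Full proofs of all sketched arguments are in the appendices.

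## 2 Related Work

**Curators and deciders.** Donahue et al. [2024] study an algorithm that shortlists for a noisy human, with the goal of complementarity [Bansal et al., 2021]. Song et al. [2025] and Shahkar et al. [2026] allow the two agents to be misaligned. The latter is closest to our work. It proves complementarity and positive diversity gain for equally strong agents whose mistakes are disjoint and equally numerous. These papers give exact comparisons at depth two. Our results hold up to stated factors, but cover every depth and agents of unequal strength.

**Multistage screening.** Sequences of pass/fail tests are classical [Cochran, 1951, Sah and Stiglitz, 1986], as is the comparison of quotas with score thresholds [Feinberg and Huber, 1996]. Lagziel and Lehrer [2022] show that many lenient stages approach perfect screening, for a continuum of candidates and unbiased evaluators. The construction in Theorem 3 uses this idea. Our setting differs in that evaluators are misaligned and a single outcome must be isolated from a finite set. Describing quotas by random cutoffs is familiar from matching markets [Azevedo and Leshno, 2016].

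**Diverse teams.** Hong and Page [2004] show that diversity can outweigh ability in a model of local search. Abdolmaleki et al. [2026] bound the value of variety when agents run in parallel and a selector chooses among their answers. Games between a mixture of weak procedures and a distribution over hard cases appear in experimental design [Chernoff, 1959] and boosting [Freund and Schapire, 1996]. The duality step in Theorem 2 follows that tradition. Our proofs also borrow ghost samples from learning theory, pivoting from Gaussian elimination, and the summation by parts behind the Eneström–Kakeya theorem.

## 3 Model

**Agents.** There is a set $O$ of $m\ge2$ outcomes. One outcome $x$ is correct, and $W=O\setminus\{x\}$ is the set of wrong outcomes. A *pool* $A$ consists of $r$ Plackett–Luce agents. Agent $a$ has values $v^a_y$ and temperature $\beta_a$, which we summarize by the weights
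$$w_a(y)=\exp\big((v^a_y-v^a_x)/\beta_a\big),\qquad\text{so that } w_a(x)=1.$$
For $R\ge1$, the pool is *$R$-capped* if all weights are at most $R$, and *$R$-bounded* if they all lie in $[1/R,R]$. An agent in a bounded pool has accuracy $\Theta(1/m)$ on its own.

**Definition 3.1 (Chain).** *A chain of depth $L$ consists of agents $a_1,\dots,a_L\in A$, with repetition allowed, and fixed sizes $m=k_0\ge k_1\ge\dots\ge k_L\ge1$. At stage $\ell$, agent $a_\ell$ samples $k_\ell$ outcomes from the current list without replacement, in proportion to its weights and with fresh randomness. The chain returns a uniformly random member of the final list. Its* accuracy *is the probability of returning $x$, and $\mathrm{Opt}_L(A)$ is the largest accuracy at depth $L$.*

The curator–decider model is the case $L=2$, $k_2=1$. Allowing $k_L>1$ lets the team guess. In a capped pool, the guess can be replaced by any agent acting as a decider, at the cost of one stage and a factor $R$. A stage may keep everything, so $\mathrm{Opt}_L$ is nondecreasing in $L$.

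**Definition 3.2 (Diversity ratio).** *The diversity ratio is $\mathrm{Div}_L(A)=\mathrm{Opt}_L(A)/\max_{a\in A}\mathrm{Opt}_L(\{a\})$.*

This is a multiplicative form of the diversity gain of Shahkar et al. [2026], with sizes optimized for both teams.

**Scores.** We use the standard exponential representation of the Plackett–Luce model. Draw independent scores $X_{\ell,y}$, exponential with rate $w_{a_\ell}(y)$. Stage $\ell$ keeps the $k_\ell$ outcomes on its list with the smallest scores. Ties have probability zero.

**Tests.** A *test* is a pair $(a,t)$ with threshold $t\in(0,\infty]$. An outcome passes if its score is below $t$, which has probability $p_{a,t}(y)=1-e^{-tw_a(y)}$. By concavity,
$$p_{a,\rho t}(y)\ge\rho\,p_{a,t}(y)\qquad(0<\rho\le1).\tag{1}$$
Given agents $a_1,a_2,\dots$ and thresholds $t=(t_1,t_2,\dots)$, write
$$s_\ell(y;t)=\prod_{j\le\ell}p_{a_j,t_j}(y),\qquad C_\ell(t)=\#\{y\in W: X_{j,y}<t_j\text{ for all }j\le\ell\},$$
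and let $N_\ell(t)=\mathbb E\,C_\ell(t)=\sum_{y\in W}s_\ell(y;t)$.

**Definition 3.3 (Test value).** *The value of a sequence of $L$ tests is $s_L(x;t)/(1+N_L(t))$. The best value is*
$$V_L(A)=\sup_{(a_1,t_1),\dots,(a_L,t_L)}\ \frac{\prod_{\ell}\big(1-e^{-t_\ell}\big)}{1+\sum_{y\in W}\prod_\ell\big(1-e^{-t_\ell w_{a_\ell}(y)}\big)}.$$

The value does not depend on the order of the tests. By continuity, the supremum may be taken over finite thresholds.

## 4 Accuracy, Diversity Gain, and Depth

### 4.1 Accuracy of the Best Chain

**Theorem 1.** *For every pool and every $L\ge1$:*

1. $\mathrm{Opt}_L\le(L+1)\,V_L$.
2. $\mathrm{Opt}_L\ge V_L\big/\big(128L^2(372L^3)^L\big)$.
3. *If the pool is $R$-capped, then $\mathrm{Opt}_L\ge V_L\big/\big(256\max(L,4)^{45rR}\big)$. This accuracy is attained by a chain in which each agent's stages are consecutive, with the agents in any prescribed order.*

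None of these factors depends on $m$, and the first two do not depend on the agents. We begin by describing a chain through random thresholds.

Define the *cutoffs* $T_1,\dots,T_L$ recursively. Among the wrong outcomes $y$ with $X_{j,y}<T_j$ for all $j<\ell$, let $T_\ell$ be the $k_\ell$-th smallest score $X_{\ell,y}$. If there are fewer than $k_\ell$ such outcomes, which happens exactly when $k_\ell=k_{\ell-1}$, let $T_\ell=\infty$. The cutoffs depend only on the scores of $W$, and
$$T_\ell\ge\theta\iff C_\ell(T_1,\dots,T_{\ell-1},\theta)<k_\ell.\tag{2}$$

**Lemma 1.** *Run a chain on $W\cup\{z\}$, for any additional outcome $z$. Then $z$ reaches the final list if and only if $X_{\ell,z}<T_\ell$ for all $\ell$. In particular, the accuracy is $\mathbb E[s_L(x;T)]/k_L$.*

*Proof.* Suppose the list entering stage $\ell$ consists of $z$ and the wrong outcomes below all earlier cutoffs. Then $z$ is kept exactly when fewer than $k_\ell$ of them have smaller scores, that is, when $X_{\ell,z}<T_\ell$. In that case the other $k_\ell-1$ places go to the wrong outcomes below $T_\ell$. The claim follows by induction. ∎

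The cutoffs adapt to the realized scores, so they might do much better than any fixed thresholds. The next lemma limits this advantage.

**Lemma 2.** *Every chain satisfies $\mathbb E[1+N_L(T)]\le(L+1)k_L$.*

*Proof.* For $y\in W$, let $y'$ be a clone of $y$ with independent scores, and run the chain on $W\cup\{y'\}$. By Lemma 1, $y'$ reaches the final list with probability $\mathbb E[s_L(y;T)]$. By symmetry, so does $y$.

Now fix the scores of $W$. An added outcome affects $W$ only through the stage $j$ at which it is dropped: $W$ receives $k_\ell-1$ places at stages $\ell<j$, and $k_\ell$ places from stage $j$ on. Hence, whatever outcome is added, the part of the final list in $W$ is one of at most $L+1$ sets determined by the scores of $W$. At most $L$ of these have size $k_L$. The one that arises when the added outcome is never dropped has size $k_L-1$. If $U$ is their union, then
$$\mathbb E[N_L(T)]=\sum_{y\in W}\mathbb E[s_L(y;T)]\le\sum_{y\in W}\Pr[y\in U]\le(L+1)k_L-1.\qquad∎$$

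*Proof of Theorem 1(1).* We have $s_L(x;T)\le V_L\,(1+N_L(T))$ pointwise. Take expectations and apply Lemmas 1 and 2. ∎

This proof does not use the exponential law, so part 1 holds for any independent, continuously distributed scores.

*Proof sketch for parts 2 and 3.* We must imitate good tests using sizes fixed in advance. The difficulty is that random changes in the makeup of an early list move all later cutoffs.

For part 2, we order the tests from the back, always placing last the test to which the survivor count is most sensitive. Small changes of the thresholds then produce a large share of all plausible count vectors, so randomly guessed sizes succeed often enough.

For part 3, we set each size to the expected number of wrong survivors and order each agent's tests from lenient to strict. To first order, an agent's accumulated cutoff error is then a weighted average of its earlier errors plus a small new term. Errors therefore grow additively over its stages. See Appendix A. ∎

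### 4.2 Diversity Gain

Consider a game in which a designer picks an agent $a$ and an adversary picks a distribution $q$ on $O$. Let $H(q)$ be the Shannon entropy in nats, and define
$$G_a(q)=\sup_{t>0}\Big[\ln p_{a,t}(x)-\sum_{y\in W}q_y\ln p_{a,t}(y)\Big],\qquad\Psi_L(a,q)=L\,G_a(q)-H(q).$$
Here $G_a(q)$ measures the progress that one stage of $a$ can make against rivals drawn from $q$, and $H(q)$ measures how numerous those rivals are. Mass placed on $x$ charges the designer for the risk of losing the correct outcome.

**Theorem 2.** *For every $R$-bounded pool and every $L\ge1$,*
$$\ln\mathrm{Opt}_L(A)=\min_q\max_{a\in A}\Psi_L(a,q)\pm O\big(rR\ln(2L)\big),$$
*where the implied constant is absolute. Consequently,*
$$\ln\mathrm{Div}_L(A)=\min_q\max_{a\in A}\Psi_L(a,q)-\max_{a\in A}\min_q\Psi_L(a,q)\pm O\big(rR\ln(2L)\big).$$

*Proof sketch.* If tests may be used fractionally, the logarithm of their value is concave in the mixture, and its dual is the game above. Rounding the mixture costs $O(r\ln R)$, and Theorem 1 transfers the result to chains. See Appendix B. ∎

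A homogeneous chain thus plays a pure strategy, against which the adversary can concentrate on one agent's blind spots. A heterogeneous chain plays a mixed strategy. At polylogarithmic depth the error term is $O(\log\log m)$, while the gap can be as large as $(1-o(1))\ln m$, as for the two specialists in Example 2 below.

The game also identifies useful teammates. Let $a^*$ attain the max-min. Since $\Psi_L(a^*,\cdot)$ is strictly convex, it has a unique minimizer $q^*$. If the gap is zero, any min-max distribution minimizes $\Psi_L(a^*,\cdot)$ and so equals $q^*$. Hence *the gap is positive exactly when some agent $b$ has $G_b(q^*)>G_{a^*}(q^*)$*. A candidate should be judged by its progress against the incumbent's hardest rivals, whatever its accuracy alone.

### 4.3 Complementarity and Depth

For $y\in W$, let $\mu(y)=\min_{a\in A}w_a(y)$. The *common mistakes* of the pool are the outcomes that every agent rates at least as highly as $x$:
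$$M=\{y\in W:\mu(y)\ge1\}.$$
The pool has *margin* $\delta\in(0,1)$ if $\mu(y)\le1-\delta$ for every $y\in W\setminus M$. Define
$$L^*=\min\Big\{L\in\mathbb Z_{\ge1}:\ \sum_{y\in W\setminus M}\exp\big(-L^{1-\mu(y)}\big)\le1\Big\}.$$

**Theorem 3.** *Let the pool be $R$-bounded with margin $\delta$. With constants depending only on $r$, $R$ and $\delta$:*

1. *No chain of any depth has accuracy above $1/(1+|M|)$.*
2. *Some chain of depth $O(L^*)$ has accuracy $\Omega(1/(1+|M|))$.*
3. *If $M=\emptyset$, every chain with accuracy at least $\alpha>0$ has depth $\Omega_\alpha(L^*)$.*

*Proof sketch.* A coupling shows that each common mistake is returned at least as often as $x$. For part 2, we run phases of lenient tests. Each phase is much shorter than the one before, which lets us control the cutoffs until only $O(1+|M|)$ outcomes remain. Part 3 combines Lemma 2 with Hölder's inequality. See Appendix C. ∎

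Shahkar et al. [2026] obtain complementarity from two sets of mistakes that are disjoint and of equal size. In deep chains, only the intersection of the agents' sets of mistakes matters, up to constants. When it is empty, accuracy rises from $\Theta(1/m)$ to a constant.

If $\mu(y)\le\mu<1$ for all $y\in W$, with equality for $m^{\Omega(1)}$ outcomes, the depth needed for this is
$$\Theta\big((\log m)^{1/(1-\mu)}\big).$$
So diversity can lower the exponent of the depth even when one agent already ranks $x$ first.

**Example 2 (Weak specialists against a strong generalist).** *Split $W$ into two equal halves. One specialist has weight $1/4$ on the first half and $4$ on the second, and the other has the reverse. Each is less accurate than a uniform guess. By Theorem 3(1), no chain of copies of one specialist exceeds accuracy $2/(m+1)$. Together they reach constant accuracy at depth $O((\log m)^{4/3})$.*

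*A generalist has weight $1/2$ on all of $W$, so it ranks $x$ first and is more accurate than either specialist. For tests by the generalist, put $u_\ell=e^{-t_\ell/2}$ and $S=\sum_\ell u_\ell$. Their value is at most*
$$\min\Big\{\prod_\ell(1-u_\ell^2),\ \frac{\prod_\ell(1+u_\ell)}{m-1}\Big\}\le\min\Big\{e^{-S^2/L},\ \frac{e^S}{m-1}\Big\}.$$
*Split into cases according to whether $S\ge\frac12\ln(m-1)$, and apply Theorem 1(1). At depth $O((\log m)^{4/3})$, every chain of generalists has accuracy at most $\exp(-\Omega((\log m)^{2/3}))$.*

## 5 Conclusion

**Contributions:** We reduced chains of Plackett–Luce curators to independent tests, with a loss that does not grow with the number of outcomes. For bounded pools, this identifies the benefit to diversity with a minimax gap. It also shows which errors composition can repair and how deep the chain must be.

**Future directions:** Our constants are large, so the results concern tasks with many outcomes and do not decide the sign of small gains on four-option questions. Our chains are tuned to the weights, up to relabeling of outcomes, and it would be useful to design one chain for a whole distribution of tasks. We also leave open whether the loss in Theorem 1(2) can be made polynomial in $L$ for all pools.

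## A Omitted Proofs of Section 4.1

### A.1 Arbitrary Pools

*Proof of Theorem 1(2).* Fix $L$ tests with finite thresholds $t$ and value at least $V_L/2$. Let $t^-=(1-\frac1{2L})t$. Write $p_j(y)$ and $p_j^-(y)$ for the pass probabilities of test $j$ at thresholds $t_j$ and $t_j^-$. By (1), any product of the $p_j^-(y)$ over distinct tests is at least half the corresponding product of the $p_j(y)$. With $v=t_jw_{a_j}(y)$, we also have
$$p_j(y)-p_j^-(y)=e^{-v}\big(e^{v/(2L)}-1\big)\ge\frac{ve^{-v}}{2L}\ge\frac{p_j(y)(1-p_j(y))}{2L}.\tag{3}$$

**Ordering the tests.** For a set $I$ of tests and $j\in I$, let
$$B(I,j)=\sum_{y\in W}\big(p_j(y)-p_j^-(y)\big)\prod_{i\in I\setminus\{j\}}p_i^-(y).$$
Starting from the set of all tests, place last a test maximizing $B(I,j)$, remove it, and repeat. After relabeling, $B_\ell:=B([\ell],\ell)\ge B([\ell],j)$ for all $j\le\ell$. Note that $B_L\le N_L(t)$.

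Telescoping the products gives
$$\mathbb E[C_\ell(t)-C_\ell(t^-)]\le2\sum_{j\le\ell}B([\ell],j)\le2LB_\ell.$$
The count $C_\ell(t)$ is a sum of independent indicators. Using $1-\prod_jp_j\le\sum_j(1-p_j)$ and (3),
$$\operatorname{Var}C_\ell(t)\le\sum_{j\le\ell}\sum_{y\in W}p_j(y)(1-p_j(y))\prod_{i\le\ell,\,i\ne j}p_i(y)\le4L^2B_\ell.$$
Let $D_\ell$ count the $y\in W$ with $X_{j,y}<t_j^-$ for all $j<\ell$ and $t_\ell^-\le X_{\ell,y}<t_\ell$. It is a sum of independent indicators with mean $B_\ell$, so
$$\mathbb E\frac1{1+D_\ell}=\int_0^1\mathbb E[u^{D_\ell}]\,du\le\int_0^1e^{-B_\ell(1-u)}\,du\le\frac2{1+B_\ell}.$$
By the Markov and Chebyshev inequalities, each of the following fails with probability at most $1/(6L)$:
$$C_\ell(t)-C_\ell(t^-)\le12L^2(1+B_\ell),\qquad|C_\ell(t)-N_\ell(t)|\le3L^2(1+B_\ell),\qquad1+D_\ell\ge\frac{1+B_\ell}{12L}.$$
Let $E$ be the event that all three hold for all $\ell$. It depends only on the scores of $W$, and $\Pr[E]\ge\frac12$.

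**Guessing the sizes.** Let $J_\ell$ be the set of integers within $15L^2(1+B_\ell)$ of $N_\ell(t)$, so that $|J_\ell|\le31L^2(1+B_\ell)$. Independently of the scores, draw $(k_1-1,\dots,k_L-1)$ uniformly from $\prod_\ell J_\ell$. If these sizes do not define a chain, count the accuracy as zero.

Fix scores of $W$ in $E$, and consider the vectors $(C_1(\theta),\dots,C_L(\theta))$ for $t^-\le\theta\le t$. They all lie in $\prod_\ell J_\ell$. For any choice of $\theta_1,\dots,\theta_{\ell-1}$, varying $\theta_\ell$ gives at least $1+D_\ell$ values of $C_\ell$. So there are at least $\prod_\ell(1+D_\ell)$ distinct vectors. With probability at least $(372L^3)^{-L}$, therefore, some such $\theta$ satisfies $C_\ell(\theta)=k_\ell-1$ for every $\ell$.

In that case the sizes define a chain, and $k_L\le16L^2(1+N_L(t))$. Suppose also that $X_{\ell,x}<t_\ell^-$ for all $\ell$, an independent event of probability at least $s_L(x;t)/2$. By induction, the list after stage $\ell$ then consists of $x$ and the outcomes counted by $C_\ell(\theta)$. The accuracy, averaged over the sizes, is thus at least
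$$\frac12\cdot(372L^3)^{-L}\cdot\frac{s_L(x;t)}{2\cdot16L^2(1+N_L(t))}\ge\frac{V_L}{128L^2(372L^3)^L}.$$
Some fixed choice of sizes does at least as well. ∎

### A.2 Capped Pools

Let $\varphi(v)=v/(e^v-1)$, the derivative of $\ln(1-e^{-v})$ with respect to $\ln v$. For $v>0$ we have
$$1-v\le e^{-v}\le\varphi(v)\le1,\qquad v\varphi(v)\le1,\qquad v\varphi'(v)=\varphi(v)\big(1-v-\varphi(v)\big).$$
Hence $\varphi$ is nonincreasing and $|v\varphi'(v)|\le1$.

Set $c=15rR$. For real $n\ge4$, call a sequence of tests *$n$-regular* if:

- it has at most $n$ tests, all with thresholds at most $2\ln n$;
- each agent's tests are consecutive, with nonincreasing thresholds.

The next lemma shows that the cutoffs track such a sequence. It allows a prefix of $h$ earlier stages, which we need in Appendix C.

**Lemma 3.** *Let the pool be $R$-capped. Take $h+d$ tests with finite thresholds $t$, such that the last $d$ are $n$-regular and $N_{h+d}(t)\ge n^{3c}$. Consider the chain with the same agents and sizes $k_\ell=\lceil N_\ell(t)\rceil$, and put $\Delta_\ell=\ln(T_\ell/t_\ell)$. Fix $\epsilon_1,\dots,\epsilon_h\ge0$ with sum at most $n^{-c}$. With probability at least $1-1/n$, the following implication holds:*
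$$|\Delta_\ell|\le\epsilon_\ell\text{ for all }\ell\le h\quad\Longrightarrow\quad|\Delta_\ell|\le n^{-2}\text{ for all }h<\ell\le h+d.$$

*Proof.* Put $\gamma=n^{-c}$ and $\kappa=n^{-2R}$. Let $Q$ be the box of vectors $u$ with $|u_j|\le\epsilon_j$ for $j\le h$ and $|u_j|\le n^{-2}$ for $j>h$. Write $u'$ for the last $d$ coordinates of $u$, and $te^u$ for the vector $(t_je^{u_j})_j$. Throughout, $\ell>h$.

**Step 1: linearization.** Let $F_\ell(u)=\ln N_\ell(te^u)-\ln N_\ell(t)$. For $j\le\ell$, the derivative $\partial_jF_\ell(u)$ is the mean of $\varphi(t_je^{u_j}w_{a_j}(y))$ when $y\in W$ is drawn in proportion to $s_\ell(y;te^u)$. It therefore lies in $[0,1]$. Each second derivative is a covariance of two such variables plus, on the diagonal, a mean of $v\varphi'(v)$. It is therefore at most $2$ in absolute value.

Let $K$ be the lower triangular matrix with $K_{\ell j}=\partial_jF_\ell(0)$ for $h<j\le\ell$. Setting the first $h$ coordinates to zero and applying Taylor's theorem to the rest gives
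$$|F_\ell(u)-(Ku')_\ell|\le\gamma+\|u'\|_1^2\qquad(u\in Q).\tag{4}$$
Since $t_jw_{a_j}(y)\le2R\ln n$ for $j>h$, we have $\kappa\le K_{\ell j}\le1$ for $h<j\le\ell$.

**Step 2: stability.** We claim that, for any $\eta>0$ and any $\ell$,
$$|(Ku')_i|\le\eta\text{ for all }h<i\le\ell\quad\Longrightarrow\quad|u_i|\le n^{5rR}\eta\text{ for all }h<i\le\ell.\tag{5}$$
Consider one agent's block of stages, beginning at $b$. Suppose $Z\ge\eta$ bounds $|u_j|$ for $h<j<b$. For $i\le\ell$ in the block,
$$\Big|\sum_{j=b}^iK_{ij}u_j\Big|\le\eta+(n-1)Z\le nZ.$$
With $U_i=u_b+\dots+u_i$, summation by parts gives
$$\sum_{j=b}^iK_{ij}u_j=K_{ii}U_i-\sum_{j=b}^{i-1}(K_{i,j+1}-K_{ij})U_j.$$
Within the block the agent is fixed and the thresholds do not increase. Since $\varphi$ is nonincreasing, the coefficients $K_{i,j+1}-K_{ij}$ are nonnegative, and their sum is at most $K_{ii}$. Hence
$$|U_i|\le\max_{b\le j<i}|U_j|+nZ/\kappa,$$
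where an empty maximum is zero. It follows that $|U_i|\le n^2Z/\kappa$, and so $|u_i|\le2n^2Z/\kappa\le n^{5R}Z$. There are at most $r$ blocks, which proves (5).

**Step 3: concentration.** Form a net in $Q$ as follows. The first $h$ coordinates are either $(\epsilon_j)_j$ or $(-\epsilon_j)_j$. Each other coordinate lies on a grid in $[-n^{-2},n^{-2}]$ that includes the endpoints, has spacing at most $\gamma/n$, and has at most $n^c$ points.

At a net point $u$, the count $C_\ell(te^u)$ is a sum of independent indicators with mean at least $e^{-\gamma-1/n}n^{3c}\ge n^{3c}/2$. By the Chernoff bound with relative deviation $\gamma/2$, it is within a factor $e^{\pm\gamma}$ of its mean except with probability $2\exp(-n^c/24)$. There are at most $2n^{cn+1}$ pairs $(\ell,u)$. As $c\ge15$ and $n\ge4$, all these estimates hold with probability at least $1-1/n$. Assume that they do.

Every $u\in Q$ lies coordinatewise between two net points, each within $\ell_1$-distance $3\gamma$ of $u$. The count $C_\ell$ is monotone and $F_\ell$ is $1$-Lipschitz in $\ell_1$, so $|\ln C_\ell(te^u)-\ln N_\ell(te^u)|\le4\gamma$. Also $0\le\ln(k_\ell/N_\ell(t))\le\gamma$. Together with (4), this gives
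$$\Big|\ln\frac{C_\ell(te^u)}{k_\ell}-(Ku')_\ell\Big|\le6\gamma+\|u'\|_1^2\qquad(u\in Q).\tag{6}$$

**Step 4: induction.** Assume $|\Delta_j|\le\epsilon_j$ for $j\le h$. We show by induction on $\ell$ that $\Delta_\ell$ is finite and $|(K\Delta')_\ell|\le8\gamma$.

Define $u^+$ and $u^-$ to agree with $\Delta$ before coordinate $\ell$ and to vanish after it. Choose their $\ell$-th coordinates so that $(K(u^\pm)')_\ell=\pm8\gamma$. By (5) and the induction hypothesis, all coordinates of $(u^\pm)'$ have absolute value at most $8\gamma n^{5rR}\le n^{-2}$. Thus $u^\pm\in Q$, and
$$\|(u^\pm)'\|_1^2\le64n^{2+10rR}\gamma^2\le64n^{-3}\gamma\le\gamma.$$
By (6), $C_\ell(te^{u^-})<k_\ell<C_\ell(te^{u^+})$. By (2), $u_\ell^-\le\Delta_\ell<u_\ell^+$, which completes the induction. A final application of (5) gives $|\Delta_\ell|\le n^{-2}$. ∎

*Proof of Theorem 1(3).* Let $n=\max(L,4)$, and take tests of value at least $V_L/2$. Lower every threshold above $2\ln n$ to $2\ln n$. This does not increase $N_L$, and it multiplies $s_L(x)$ by at least $(1-n^{-2})^L\ge\frac12$. The value is therefore still at least $V_L/4$. Reorder the tests to be $n$-regular, with the agents in the prescribed order.

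Write $N_\ell=N_\ell(t)$. Let $g$ be the first index with $N_g<n^{3c}$, or $g=L$ if there is none. Use the chain of depth $g$ with
$$k_\ell=\lceil N_\ell\rceil\quad(\ell<g),\qquad k_g=\min\{k_{g-1},\lfloor4N_g\rfloor+1\}.$$
By Lemma 3 with $h=0$, with probability at least $\frac34$ we have $|\Delta_\ell|\le n^{-2}$ for all $\ell<g$. (This is vacuous if $g=1$.) By (1), the count $C_g(e^{1/n^2}t_1,\dots,e^{1/n^2}t_{g-1},t_g)$ has mean at most $2N_g$. It is therefore at most $4N_g$ with probability at least $\frac12$.

Both events hold with probability at least $\frac14$. When they do, $T_g\ge t_g$, either by (2) or because $k_g=k_{g-1}$. Then (1) gives $s_g(x;T)\ge s_g(x;t)/2\ge s_L(x;t)/2$. By the choice of $g$, we have $1+N_g\le2n^{3c}(1+N_L)$. Lemma 1 now shows that the accuracy is at least
$$\frac{s_L(x;t)}{32(1+N_g)}\ge\frac{V_L}{256\,n^{3c}}.\qquad∎$$

## B Omitted Proofs of Section 4.2

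*Proof of Theorem 2.* For each test with finite threshold, define $g_{a,t}\in\mathbb R^O$ by
$$g_{a,t}(x)=\ln p_{a,t}(x),\qquad g_{a,t}(y)=\ln p_{a,t}(x)-\ln p_{a,t}(y)\quad(y\in W).$$
Then $G_a(q)=\sup_t\langle q,g_{a,t}\rangle$. The logarithm of the value of a sequence of tests is $f(\sum_\ell g_{a_\ell,t_\ell})$, where
$$f(v)=-\ln\sum_{z\in O}e^{-v(z)}=\min_q\big[\langle q,v\rangle-H(q)\big]$$
by the Gibbs variational formula.

**Duality.** Let $\mathcal C$ be the convex hull of the vectors $g_{a,t}$, and put $\Phi=\sup_{v\in\mathcal C}f(Lv)$. Clearly $\ln V_L\le\Phi$. Sion's theorem [1958] allows the minimum and supremum to be exchanged for a continuous convex–concave function on a product of convex sets, when the minimizing variable ranges over a compact set. Thus
$$\Phi=\min_q\sup_{v\in\mathcal C}\big[L\langle q,v\rangle-H(q)\big]=\min_q\max_a\Psi_L(a,q).$$

**Rounding.** For $v\in\mathcal C$, we can write $Lv=\sum_a\int_0^{L_a}g_{a,t_a(u)}\,du$, where $\sum_aL_a=L$ and each $t_a$ is a nondecreasing step function. Replace each integral by $\sum_{i=1}^{\lfloor L_a\rfloor}g_{a,t_a(i)}$. This uses at most $L$ tests, and we pad with tests of threshold $\infty$.

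The coordinate $g_{a,t}(x)$ is negative and increasing in $t$, so the replacement does not decrease coordinate $x$.

For $y\in W$, the derivative of $g_{a,t}(y)$ in $\ln t$ is $\varphi(t)-\varphi(tw_a(y))$, which has constant sign. So $g_{a,t}(y)$ moves monotonically from $-\ln w_a(y)$ to $0$. The sum therefore differs from the integral over $[0,\lfloor L_a\rfloor]$ by at most $\ln R$, and the rest of the integral is at most $\ln R$ in absolute value.

No coordinate falls by more than $2r\ln R$ in total, so $\ln V_L\ge\Phi-2r\ln R$. Parts 1 and 3 of Theorem 1 now give the first formula. Applying it also to each pool $\{a\}$ and subtracting gives the second. ∎

## C Omitted Proofs of Section 4.3

*Proof of Theorem 3(1).* Fix $y\in M$. We show by induction on depth that, from any list containing $x$ and $y$, a chain returns $y$ at least as often as $x$. This is clear for the final uniform pick.

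Consider the first stage, run by agent $a$. Resulting lists that contain both outcomes are covered by induction, and those that contain neither contribute nothing. Pair the remaining lists as $S\cup\{x\}$ and $S\cup\{y\}$.

Write the two scores as $E_x$ and $E_y/w_a(y)$, with $E_x,E_y$ standard exponentials. Exchanging $E_x$ and $E_y$ preserves the joint law. Since $w_a(y)\ge1$, the new score of $y$ is at most the old score of $x$, and the new score of $x$ is at least the old score of $y$. The exchange therefore turns the list $S\cup\{x\}$ into $S\cup\{y\}$, so the latter is at least as likely.

For the remaining stages, apply Lemma 1 with $S$ in place of $W$. The two lists have the same cutoffs, and $y$ passes every test at least as often as $x$. This completes the induction. Summing the probabilities of being returned over $M\cup\{x\}$ proves the bound. ∎

*Proof of Theorem 3(2).* Keep $c=15rR$. Choose $n_0\ge r$, depending only on $r,R,\delta$, such that $n_0^\delta\ge4$ and
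$$2R\,n^{6c^2}\exp\big(-n^{\delta^2}/(2r)\big)\le1\qquad\text{for all }n\ge n_0.\tag{7}$$
Let $n_1=\max\{n_0,(2r)^{1/\delta}L^*\}$ and $n_{i+1}=n_i^{1/(2c)}$. Let $I$ be the last index with $n_I\ge n_0$, so that $n_I<n_0^{2c}$. Comparison with geometric series gives
$$\sum_{i\le I}n_i\le2n_1,\qquad\sum_{i\le I}\frac1{n_i}\le\sum_{i\le I}n_i^{-\delta}\le\frac12,\qquad\sum_{j<i}\frac1{n_j}\le n_i^{-c}\quad(i\le I).\tag{8}$$

**The tests.** We use phases $i=1,\dots,I$. In the full version of phase $i$, each agent in turn performs $\lfloor n_i/r\rfloor$ tests. The threshold is $\ln n_1$ in phase $1$ and $(1+\delta)\ln n_i$ in later phases. Each phase is $n_i$-regular.

Let $y\in W\setminus M$, and consider only the tests of the agent attaining $\mu(y)$. Then $y$ passes the full first phase with probability at most
$$\exp\big(-n_1^{1-\mu(y)}/(2r)\big)\le\exp\big(-(L^*)^{1-\mu(y)}\big).$$
It passes a full later phase $i$ with probability at most $\exp(-n_i^{\delta^2}/(2r))$.

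Let $N$ denote the expected number of wrong outcomes that pass all tests retained so far, and put $f_i=\max\{n_i^{3c},|M|+2\}$. End phase $i$ just before the first test after which $N$ would be below $f_i$. A phase may be empty.

We claim that $N<2Rf_i$ at the end of phase $i$. All thresholds are at least $1$, so one test multiplies $N$ by at least $1-e^{-1/R}\ge1/(2R)$. The claim therefore holds whenever the full phase would leave $N\le|M|+1$. There are three cases.

- For $i=1$, the full phase does so by the definition of $L^*$.
- If $i>1$ and $f_{i-1}=n_{i-1}^{3c}$, the phase starts with $N<2Rn_i^{6c^2}$, and the full phase does so by (7).
- Otherwise $f_i=f_{i-1}=|M|+2$, and the claim is inherited from phase $i-1$.

In particular, the final value of $N$ is $O(1+|M|)$.

**The chain.** If no test was retained, then $m=N+1$ and a uniform guess suffices. Otherwise use the agents of the retained tests, with sizes $k_\ell=\lceil N_\ell(t)\rceil$. By (8), the depth is at most $2n_1=O(L^*)$.

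Apply Lemma 3 to each nonempty phase $i$, with $n=n_i$ and with tolerance $n_j^{-2}$ for each stage of an earlier phase $j$. The stopping rule and (8) supply its hypotheses. By a union bound, with probability at least $\frac12$, every stage of every phase $i$ has $|\Delta_\ell|\le n_i^{-2}$. On this event, (1) and (8) show that $x$ passes all cutoffs with probability at least
$$e^{-1/2}\,(1-1/n_1)^{n_1}\Big(1-\sum_{2\le i\le I}n_i^{-\delta}\Big)\ge\frac1{16}.$$
By Lemma 1, the accuracy is at least $1/(32\lceil N\rceil)=\Omega(1/(1+|M|))$. ∎

*Proof of Theorem 3(3).* Suppose a chain of depth $L$ has accuracy at least $\alpha$. By Lemma 1, $k_L\le1/\alpha$ and $\Pr[s_L(x;T)\ge\alpha/2]\ge\alpha/2$. By Lemma 2, $\mathbb E[N_L(T)]\le2L/\alpha$. Some realization $t$ of $T$ therefore satisfies
$$s_L(x;t)\ge\alpha/2,\qquad N_L(t)\le4L/\alpha^2.$$
The first inequality implies $\sum_\ell e^{-t_\ell}\le b:=\ln(2/\alpha)$.

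Fix $y\in W$ and write $\mu=\mu(y)\in[1/R,1-\delta]$. By (1), $1-e^{-\mu t_\ell}\ge\alpha/(2R)$ for every $\ell$. Using $-\ln(1-u)\le u/(1-u)$ and then Hölder's inequality,
$$-\ln s_L(y;t)\le\frac{2R}\alpha\sum_\ell e^{-\mu t_\ell}\le\frac{2R}\alpha\,b^\mu L^{1-\mu}\le\Gamma L^{1-\mu},\qquad\Gamma=\frac{2R(1+b)}\alpha.$$
Choose an integer $Z$ with $Z^\delta\ge\Gamma+\ln(4/\alpha^2)+1/\delta$. Since $1-\mu\ge\delta$ and $L^\delta/\delta\ge\ln L$,
$$(ZL)^{1-\mu}\ge\Gamma L^{1-\mu}+\ln(4L/\alpha^2).$$
Summing over $y$ gives
$$\sum_{y\in W}\exp\big(-(ZL)^{1-\mu(y)}\big)\le\frac{\alpha^2}{4L}\,N_L(t)\le1.$$
Hence $L^*\le ZL$. ∎
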